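\documentclass[twoside,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AR}{{\cal A}}
\newcommand{\BR}{{\cal B}}
\newcommand{\FR}{{\cal F}}
\newcommand{\GR}{{\cal G}}
\newcommand{\IR}{{\cal I}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Definition}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the existence of the value\\
\large for stochastic differential games with pathwise strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cardaliaguet and Rainer: for bounded Lipschitz data, compact action sets and under Isaacs' condition, a zero-sum stochastic differential game played in pathwise strategies with delay has a value, which is the unique bounded continuous viscosity solution of the Isaacs equation. Besides the classical comparison principle, the proof uses only Perron's method on finite minima of smooth functions and elementary stochastic calculus. It needs neither dynamic programming nor medial limits.
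\end{abstract}

\section{Introduction.}

This note is about a zero-sum game in which two players control the drift and the possibly degenerate diffusion coefficient of a stochastic differential equation. Player I pays a terminal cost to Player II. Each of them sees, with a small delay, the Brownian path and the realized actions of the other. Cardaliaguet and Rainer \cite{CR} introduced this model. For bounded Lipschitz data and compact action sets, they proved that it has a value under Isaacs' condition, and characterized this value by the Hamilton-Jacobi-Isaacs equation. Our aim is a simpler proof of their theorem.

The argument of \cite{CR} follows the dynamic programming approach of Fleming and Souganidis \cite{FS}: one establishes the regularity of the value functions, splits the Wiener space at an intermediate time, and pastes nearly optimal strategies according to the position of the system. As the players do not observe this position, it is recovered from the pathwise stochastic integral of Nutz \cite{Nutz}. That integral relies on medial limits, hence on an additional set-theoretic axiom such as the continuum hypothesis, and it yields maps which are only universally measurable. Gensbittel and Rainer \cite{GR} point out these drawbacks and avoid them, in another game, by allowing only piecewise constant controls.

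For other notions of strategy, there are proofs which do not start from dynamic programming. \'Swi\c{e}ch \cite{Sw} regularizes both the viscosity solution and the diffusion. The closest work to ours is that of S\^irbu \cite{S1,S2}, which builds on the stochastic Perron method of \cite{BS} and deals with players who observe the state. There one takes the infimum of the functions satisfying an exact or approximate supermartingale inequality along controlled trajectories, and concludes by comparison. The main task is to show that this inequality survives the local modification in Perron's argument. This is done by concatenating strategies at stopping rules in \cite{S1}, and by estimating exit probabilities in \cite{S2}.

We keep S\^irbu's overall plan and simplify it by using a class of functions whose definition involves no probability. We call {\it barrier} a minimum of finitely many smooth functions, each of which is a classical supersolution, for one fixed action of Player I, at the points where it achieves the minimum. The local modification of Ishii \cite{I87} just adds one function to the list, so it obviously produces a barrier. On the other hand, one Taylor expansion shows that Player I can guarantee any barrier. He does so by steering an Euler scheme in place of the true state, as in the control with a guide of Krasovskii and Subbotin \cite{KS}. (Feedbacks built from piecewise smooth functions also appear in deterministic control, see \cite{AB}.) Finally, the scheme can be computed from the observations for an elementary reason: over a short interval, the It\^o integral of a delayed process is a Wiener integral, to which L\'evy's classical dyadic approximation applies. All the strategies we construct are Borel, and no extra axiom is needed.

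Apart from textbook stochastic calculus, the only result we quote is the comparison principle for viscosity solutions, on which the proofs in \cite{CR,FS,S1,S2} also rely. Section \ref{sec:game} describes the game and the pathwise integral. Section \ref{sec:value} introduces the barriers and proves the theorem.

\section{The game and a pathwise integral.}\label{sec:game}

Fix $T>0$ and set $Q=[0,T]\times\R^N$. For $t\in[0,T]$, we write $\Omega_t$ for the space of continuous paths $\omega:[t,T]\to\R^d$ with $\omega(t)=0$, $P_t$ for the Wiener measure, $W$ for the canonical process and $(\FR_{t,s})_{s\in[t,T]}$ for its completed filtration. The state solves
\begin{equation}\label{dyn}
dX_s=f(s,X_s,u_s,v_s)\,ds+\sigma(s,X_s,u_s,v_s)\,dW_s,\quad s\in[t,T],\qquad X_t=x.
\end{equation}

We work under the assumptions of \cite{CR}. The action sets $U$ and $V$ are nonempty compact subsets of Euclidean spaces. The coefficients $f:Q\times U\times V\to\R^N$ and $\sigma:Q\times U\times V\to\R^{N\times d}$ are bounded and continuous, and they are Lipschitz on $Q$, uniformly in $(u,v)$. The terminal cost $g:\R^N\to\R$ is bounded and Lipschitz. The spaces $U_t$ and $V_t$ of measurable maps from $[t,T]$ to $U$ and to $V$ carry the $L^1$-distance, and equalities between such maps are meant almost everywhere.

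\begin{Definition}\label{def:strategy}
A Borel map $\alpha:\Omega_t\times V_t\to U_t$ is a strategy for Player I if there are a delay $\delta>0$ and a set $\Omega'\subset\Omega_t$ of full measure such that, for all $s\in[t,T]$, $\omega,\omega'\in\Omega'$ and $v,v'\in V_t$,
\[
(\omega,v)=(\omega',v')\mbox{ on }[t,s]\ \Longrightarrow\ \alpha(\omega,v)=\alpha(\omega',v')\mbox{ on }[t,(s+\delta)\wedge T].
\]
We write $\AR(t)$ for the set of these maps, and $\BR(t)$ for the analogous set of strategies $\beta:\Omega_t\times U_t\to V_t$ of Player II.
\end{Definition}

The strategies built below have $\Omega'=\Omega_t$, so the proof is the same whether or not exceptional sets are allowed.

A bounded process indexed by an interval $I\subset[t,T]$ is called {\it delayed} if there is $\delta>0$ such that, for each $s\in I$, its restriction to $I\cap[t,s+\delta]$ is an $\FR_{t,s}$-measurable random variable with values in $L^1$. Such a process has a predictable version, obtained from its averages over $[s-1/n,s]$ as $n\to\infty$, and we use this version in stochastic integrals. The first lemma, which is needed to define the game, is that of \cite{CR}. We include a proof.

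\begin{Lemma}\label{lem:fix}
For each $(\alpha,\beta)\in\AR(t)\times\BR(t)$ there is an a.s.\ unique pair $(u,v)$ of delayed processes such that $u(\omega)=\alpha(\omega,v(\omega))$ and $v(\omega)=\beta(\omega,u(\omega))$ for $P_t$-almost every $\omega$.
\end{Lemma}

\begin{proof}
Choose $\delta$ and $\Omega'$ common to $\alpha$ and $\beta$, and set $\Gamma_\omega(u,v)=(\alpha(\omega,v),\beta(\omega,u))$. Let $\omega,\omega'\in\Omega'$ coincide on $[t,s]$. By induction on $k$, for any $p,p'\in U_t\times V_t$, the iterates $\Gamma^k_\omega(p)$ and $\Gamma^k_{\omega'}(p')$ coincide up to time $\min(t+k\delta,s+\delta,T)$. Fix $k$ with $k\delta\ge T$. The case $s=T$ shows that the map $\Gamma^k_\omega$ is constant, so that its value is the only fixed point of $\Gamma_\omega$. This value is Borel in $\omega$. By the case of a general $s$, its restriction to $[t,(s+\delta)\wedge T]$ depends on $\omega\in\Omega'$ only through $\omega|_{[t,s]}$, and is therefore $\FR_{t,s}$-measurable.
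\end{proof}

With $X$ the solution of \eqref{dyn} for this pair, we put $J(t,x,\alpha,\beta)=E_t[g(X_T)]$ and
\[
V^+(t,x)=\inf_{\alpha\in\AR(t)}\sup_{\beta\in\BR(t)}J(t,x,\alpha,\beta),\qquad
V^-(t,x)=\sup_{\beta\in\BR(t)}\inf_{\alpha\in\AR(t)}J(t,x,\alpha,\beta).
\]
Clearly $-\|g\|_\infty\le V^-\le V^+\le\|g\|_\infty$, and $V^\pm(T,\cdot)=g$.

We turn to the pathwise integral. Given a compact interval $I\subset[t,T]$ of positive length, cut it into $2^n$ equal cells, and let $\omega^n$ be the piecewise affine interpolation of $\omega\in\Omega_t$ at their endpoints. For $G\in L^1(I,\R^{N\times d})$, set
\[
\IR_I(G,\omega)=\lim_{n\to\infty}\int_I G_s\,\dot\omega^n_s\,ds
\]
if the limit exists in $\R^N$, and $\IR_I(G,\omega)=0$ otherwise. Each integral on the right is continuous in $(G,\omega)$, so $\IR_I$ is Borel. It involves $\omega$ only through $\omega|_I$.

\begin{Lemma}\label{lem:int}
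If $G$ is a bounded delayed process on $I$ with values in $\R^{N\times d}$, then, for $P_t$-almost every $\omega$, the above limit exists for $(G(\omega),\omega)$ and
\[
\IR_I(G(\omega),\omega)=\Big(\int_I G_s\,dW_s\Big)(\omega).
\]
\end{Lemma}

\begin{proof}
By treating separately the cells of a dyadic partition finer than the delay, we may assume that the whole path of $G$ is $\FR_{t,r}$-measurable, where $r=\min I$. Let $G^n$ be obtained by averaging $G$ over each of the $2^n$ cells. Then
\[
M_n:=\int_I G_s\,\dot W^n_s\,ds=\int_I G^n_s\,dW_s ,
\]
and $M_n\to\int_I G_s\,dW_s$ in $L^2(P_t)$ by It\^o's isometry. Let $\GR_n$ be the $\sigma$-field generated by $\FR_{t,r}$ and $W^n$. Given $\GR_n$, the mean of $W$ at the midpoint of a cell is the average of its values at the endpoints, that is, $E_t[W^{n+1}|\GR_n]=W^n$. As $G$ is $\GR_n$-measurable, $(M_n)$ is a martingale. It is bounded in $L^2$, so it also converges almost surely.
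\end{proof}

\section{Barriers and the existence of the value.}\label{sec:value}

For a symmetric $N\times N$ matrix $A$, $\xi\in\R^N$ and $(t,x)\in Q$, let
\[
H^+(A,\xi,x,t)=\inf_{u\in U}\sup_{v\in V}\Big\{\frac12\tr\big(\sigma\sigma^*(t,x,u,v)A\big)+\langle f(t,x,u,v),\xi\rangle\Big\},
\]
and define $H^-$ in the same way with $\sup_v\inf_u$. For $H=H^+$ or $H^-$, consider the equation
\begin{equation}\label{hji}
w_t+H(D^2w,Dw,x,t)=0\ \mbox{ in }[0,T)\times\R^N,\qquad w(T,\cdot)=g.
\end{equation}
By a (viscosity) subsolution we mean a bounded upper semicontinuous function $w$ on $Q$ such that $w(T,\cdot)\le g$ and, for every smooth $\psi$, one has $\psi_t+H(D^2\psi,D\psi,x,t)\ge0$ at each local maximum point of $w-\psi$ in $[0,T)\times\R^N$. Supersolutions are bounded and lower semicontinuous, and satisfy the opposite inequalities, with local minima. A solution is both. We shall use the following classical fact (see \cite{I89,CIL}, and \cite[Section 4]{S1} for this form).

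\medskip
\noindent{\bf Comparison principle.} {\it Under the assumptions of Section \ref{sec:game}, if $w_1$ is a subsolution and $w_2$ a supersolution of \eqref{hji}, for the same $H\in\{H^+,H^-\}$, then $w_1\le w_2$ on $Q$.}
\medskip

Let $C^3_b$ be the set of functions on $Q$ whose derivatives of order $0$ to $3$ are continuous and bounded. For $\psi\in C^3_b$ and $z\in Q$ we write
\[
L^{u,v}\psi(z)=\psi_t(z)+\frac12\tr\big(\sigma\sigma^*(z,u,v)D^2\psi(z)\big)+\langle f(z,u,v),D\psi(z)\rangle .
\]

\begin{Definition}\label{def:barrier}
A barrier is a function $\phi=\min(\psi_1,\dots,\psi_m)$, with $\psi_i\in C^3_b$, such that $\phi(T,\cdot)\ge g$ and, for some actions $a_1,\dots,a_m\in U$,
\begin{equation}\label{active}
\sup_{v\in V}L^{a_i,v}\psi_i(z)\le0\qquad\mbox{whenever }\ \psi_i(z)=\phi(z).
\end{equation}
\end{Definition}

The constant $\|g\|_\infty$ is a barrier, and so is the minimum of two barriers.

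\begin{prop}\label{prop:verif}
Every barrier $\phi$ satisfies $V^+\le\phi$.
\end{prop}

\begin{proof}
The inequality is clear at time $T$, so fix $(t,x)\in Q$ with $t<T$. For $n$ large, set
\[
h=(T-t)/n<1,\qquad t_k=t+kh,\qquad I_k=[t_k,t_{k+1}-h^2].
\]
Given $(\omega,v)\in\Omega_t\times V_t$, we define $Y_0=x,Y_1,\dots,Y_n$ recursively. Write $Z_k=(t_k,Y_k)$, let $i_k$ be the smallest index $i$ with $\psi_i(Z_k)=\phi(Z_k)$, and put
\[
Y_{k+1}=Y_k+\int_{I_k}f(Z_k,a_{i_k},v_s)\,ds+\IR_{I_k}\big(\sigma(Z_k,a_{i_k},v_\cdot),\omega\big).
\]
Let $\alpha(\omega,v)$ be the control equal to $a_{i_k}$ on $[t_k,t_{k+1})$. The paths $f(z,a,v_\cdot)$ and $\sigma(z,a,v_\cdot)$ depend continuously on $(z,a,v)$ in $L^1$, so $Y_k$, $i_k$ and $\alpha$ are Borel. The index $i_0$ is constant and, for $k\geq1$, $Y_k$ and $i_k$ depend only on the restriction of $(\omega,v)$ to $[t,t_k-h^2]$. Hence $\alpha$ is a strategy, with delay $h^2$.

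Now let $\beta\in\BR(t)$, let $(u,v)$ be the pair given by Lemma \ref{lem:fix} and $X$ the corresponding state, and evaluate $Y_k$ and $i_k$ at $(\omega,v(\omega))$. They are then $\FR_{t,t_k}$-measurable. Since $v$ is delayed, Lemma \ref{lem:int} gives
\begin{equation}\label{euler}
\Delta_k:=Y_{k+1}-Y_k=\int_{I_k}f(Z_k,u_s,v_s)\,ds+\int_{I_k}\sigma(Z_k,u_s,v_s)\,dW_s\qquad\mbox{a.s.}
\end{equation}
Below, the constants $C$ and those implicit in $O(\cdot)$ are deterministic and do not depend on $h$, $k$ or $\beta$.

We first check that $Y$ stays close to $X$. Set $e_k=E_t|X_{t_k}-Y_k|^2$. For $s\in I_j$ we have $E_t|(s,X_s)-Z_j|^2\le C(e_j+h)$, and the part of $[t,T]$ not covered by the $I_j$ has length $nh^2\le Th$. Subtracting the sum of the equations \eqref{euler} from \eqref{dyn}, and using the Cauchy-Schwarz inequality and It\^o's isometry, we get $e_k\le Ch\sum_{j<k}e_j+Ch$. By Gronwall's lemma,
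\begin{equation}\label{close}
E_t|X_T-Y_n|^2\le Ch .
\end{equation}

Next we estimate $\phi$ along $Y$. Fix $k$, write $\psi=\psi_{i_k}$, and let $E^k$ be the conditional expectation given $\FR_{t,t_k}$. We have $\phi\le\psi$ with equality at $Z_k$, so Taylor's formula yields
\begin{align*}
\phi(Z_{k+1})-\phi(Z_k)&\le\psi(Z_{k+1})-\psi(Z_k)\\
&\le h\psi_t(Z_k)+\langle D\psi(Z_k),\Delta_k\rangle+\frac12\langle D^2\psi(Z_k)\Delta_k,\Delta_k\rangle\\
&\qquad+C\big(h^2+h|\Delta_k|+|\Delta_k|^3\big).
\end{align*}
As $f$ and $\sigma$ are bounded, \eqref{euler} implies $E^k|\Delta_k|^3\le Ch^{3/2}$ and
\[
E^k\Delta_k=E^k\!\int_{I_k}f(Z_k,u_s,v_s)\,ds,\qquad
E^k[\Delta_k\Delta_k^*]=E^k\!\int_{I_k}\sigma\sigma^*(Z_k,u_s,v_s)\,ds+O(h^{3/2}).
\]
Since $I_k$ has length $h-h^2$ and $u=a_{i_k}$ on $I_k$, we obtain from \eqref{active}
\[
E^k\big[\phi(Z_{k+1})\big]-\phi(Z_k)\le E^k\!\int_{I_k}L^{a_{i_k},v_s}\psi(Z_k)\,ds+Ch^{3/2}\le Ch^{3/2}.
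\]
Summing over $k$ gives $E_t[g(Y_n)]\le E_t[\phi(T,Y_n)]\le\phi(t,x)+C\sqrt h$. By \eqref{close} and the Lipschitz continuity of $g$, it follows that $J(t,x,\alpha,\beta)\le\phi(t,x)+C\sqrt h$. It remains to take the supremum over $\beta$ and to let $h\to0$.
\end{proof}

\begin{prop}\label{prop:perron}
The infimum $w^+$ of all barriers satisfies $V^+\le w^+$ and is a subsolution of \eqref{hji} for $H=H^+$.
\end{prop}

\begin{proof}
Put $M=\|g\|_\infty$. By Proposition \ref{prop:verif}, $-M\le V^+\le w^+\le M$. As an infimum of continuous functions, $w^+$ is upper semicontinuous. Given $\epsilon>0$, mollification provides a smooth function $g_\epsilon$ with bounded derivatives such that $g\le g_\epsilon\le g+\epsilon$. For $\lambda$ large, $g_\epsilon(x)+\lambda(T-t)$ is a barrier. Hence $w^+(T,\cdot)\le g$.

Suppose that, for some smooth $\psi$, the function $w^+-\psi$ has a local maximum at a point $z_0\in[0,T)\times\R^N$ where $\inf_u\sup_vL^{u,v}\psi(z_0)<0$. We add to $\psi$ a constant and $|z-z_0|^4$, and then replace it by $\chi\psi+(1-\chi)(M+1)$, where $0\le\chi\le1$ is a smooth cutoff with small support, equal to $1$ near $z_0$. This does not change $L^{u,v}\psi(z_0)$, and we now have $\psi\in C^3_b$,
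\[
\psi(z_0)=w^+(z_0),\qquad \psi>w^+\mbox{ on }Q\setminus\{z_0\},\qquad \psi=M+1\mbox{ outside a compact set }K\subset Q.
\]
By continuity and the compactness of $V$, there are $a\in U$ and a relatively open neighborhood $B\subset[0,T)\times\R^N$ of $z_0$ on which $\sup_vL^{a,v}\psi\le0$.

Each point of the compact set $K\setminus B$ has a neighborhood on which some barrier is strictly below $\psi$. The minimum of finitely many of these barriers and of the constant $M$ is thus a barrier $\phi$ such that, for some $\eta\in(0,1)$,
\[
\phi<\psi-\eta\qquad\mbox{on }Q\setminus B.
\]
Then $\min(\phi,\psi-\eta)$ is again a barrier. Indeed, it equals $\phi$ at time $T$. The new function $\psi-\eta$ achieves the minimum only in $B$, where it satisfies \eqref{active} with the action $a$, and the old functions achieve it only at points where they did before. But this barrier is at most $w^+(z_0)-\eta$ at $z_0$, which contradicts the definition of $w^+$.
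\end{proof}

We are ready to prove the theorem of \cite{CR}.

\begin{thm}
Let the assumptions of Section \ref{sec:game} hold, together with Isaacs' condition $H^+=H^-=:H$. Then $V^+=V^-$ on $Q$, and this function is the unique bounded continuous viscosity solution of \eqref{hji}.
\end{thm}

\begin{proof}
Exchange the two players and replace $g$ by $-g$. The new game has upper value $-V^-$ and upper Hamiltonian $-H^-(-A,-\xi,x,t)$. Applying Proposition \ref{prop:perron} to it and changing signs, we get a supersolution $w^-$ of \eqref{hji} for $H^-$ such that $w^-\le V^-$. Since $H^+=H^-$, the comparison principle gives the last inequality in
\[
w^-\le V^-\le V^+\le w^+\le w^- .
\]
The four functions therefore coincide. Their common value is both a subsolution and a supersolution, and in particular it is continuous. Uniqueness follows from the comparison principle as well.
\end{proof}

\end{document}
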